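# Graph Distance Governs Minimax Imputation with Weak Factors in Bounded-Degree Networks of Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objectives:** When many health record sources are merged, a patient cohort may be linked to an unrecorded feature panel only through a chain of overlapping blocks. We determine how the imputation error depends on the length $d$ of the shortest chain when the latent factors can be arbitrarily weak.

**Materials and Methods:** A matrix of rank at most $r$, with $p$ rows and columns in total, is divided into cohorts of $m_1$ rows and panels of $m_2\le m_1$ columns. Its factors are incoherent, and their Gram matrices may differ between groups by a fixed multiple. Observations are independent and sub-Gaussian. In each available block, the recording probabilities are unknown, have rank one, and are at least $\theta_0\gtrsim r^3m_1^{1/2}m_2^{-3/2}\log^4p$. We impute with a smoothed Schur complement, debiased by random complex phases.

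**Results:** Suppose that $r\ge2$, the overlap graph is connected with bounded degree, and $p$ is polynomial in $m_2$. The minimax mean squared error per entry of a missing block is, up to constants,
$$
\min\Big\{1,\ \frac r{\theta_0}\Big(\frac1{m_2}+\frac{d^2}{\sqrt{m_1m_2}\,\log^2m_2}\Big)\Big\}.
$$

**Discussion:** The second term arises because a weak factor can make a strong factor drift undetectably from source to source. Redundant paths do not average this drift out.

**Conclusions:** In this setting, uniformly consistent imputation is possible exactly when $d=o\big(\sqrt{\theta_0/r}\,(m_1m_2)^{1/4}\log m_2\big)$.

## 1 Background and Significance

Electronic health records are collected by institutions that serve different patients and record different features. A merged data matrix therefore lacks whole blocks, and the blocks that are present have scattered gaps. Tan et al. (2025) call these patterns structured and sporadic missingness. Building on Cai, Cai and Zhang (2016), their procedure Macomss fills one missing block from three adjacent blocks. It is nearly minimax under a singular value gap, which requires every factor to stand above the noise.

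In a large consortium, most missing blocks need not be adjacent to three observed ones, so information must pass through intermediate sources. Bishop and Yu (2014) and Zhou, Cai and Lu (2023) align embeddings across overlaps. Zheng and Tang (2024) show that, for strong and well-conditioned factors, even long chains can leave the error rate unchanged. Zheng, De and Kunisky (2026) align all overlaps jointly and prove lower bounds for detection. Liu, Tian and Tang (2026) allow signal strength to vary between blocks. For additive matrices, Chen, Xi and Yu (2024) show that the minimax error is proportional to effective resistance in the observation graph.

These results suggest that chaining is cheap and that parallel paths make it cheaper. However, a gradually decaying spectrum contains factors near or below the noise level. Such factors bias panel regressions (Armstrong, Weidner and Zeleneev, 2022) and complicate the imputation of even one block (Simchowitz, Gupta and Zhang, 2023). To our knowledge, their cost in a growing network of sources has not been determined.

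## 2 Objective

We ask how far information can be carried through a network of sources when the gap assumption is removed. We seek upper and lower bounds that agree up to constants in the distance, rank, block dimensions and sampling rate, including the logarithmic factor.

## 3 Materials and Methods

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\circ$ for the entrywise product, and $X^+$ for the pseudoinverse. For complex matrices, $X^\top$ is the transpose **without** conjugation. The submatrix on rows $I$ and columns $J$ is $X_{IJ}$, and $X(I,J)$ is the sum of its entries.

### 3.1 Matrix Completion on a Network of Sources

The rows of $A\in\mathbb R^{p_1\times p_2}$ are partitioned into cohorts $g$ of size $m_1$. The columns are partitioned into panels $h$ of size $m_2\le m_1$. A known connected bipartite graph $\mathcal G$ joins $g$ to $h$ when that block is available. We observe a binary mask $M$ and the product $M\circ Y$, where $\mathbb EY=A$ and $\mathbb EM=\Theta$. The entries of $\Theta$ are at least $\theta_0$ on available blocks and zero elsewhere. Put
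$$
p=p_1+p_2,\qquad \bar m=\sqrt{m_1m_2},\qquad \nu=\theta_0^{-1/2}.
$$

The target is a missing block $A_{ab}$ at graph distance $d=2n+1\ge3$. The design of Tan et al. has $d=3$. Fix a shortest path
$$
a=g_0,\ h_1,\ g_1,\ \dots,\ h_n,\ g_n,\ h_{n+1}=b.
$$

An *array* $X$ consists of one block for each edge of this path. We fold it into three matrices:

- $X_{(11)}$ is the $n\times n$ block bidiagonal matrix with $(l,l)$ block $X_{g_lh_l}$ and $(l,l+1)$ block $-X_{g_lh_{l+1}}$.
- $X_{(21)}$ is the block row $[X_{ah_1},0,\dots,0]$.
- $X_{(12)}$ is the block column $[0;\dots;0;X_{g_nb}]$.

Without noise, $X_{(21)}X_{(11)}^+X_{(12)}$ equals the target (Lemma 1). We replace the pseudoinverse by an entire function and define
$$
\Phi_T(X)=X_{(21)}\,q_T\big(X_{(11)}^\top X_{(11)}\big)\,X_{(11)}^\top X_{(12)},
\qquad q_T(s^2)=\frac1{s^2}\Big(1-\frac{\sin Ts}{Ts}\Big).
$$

### 3.2 Algorithm

The procedure uses $r$ and $\theta_0$, but neither $\Theta$ nor the noise variances. For absolute constants $c_0$ (small) and $C_1$ (large), set
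$$
T=\frac{c_0\log m_2}{\nu\sqrt{\bar m}},\qquad \lambda=C_1\nu\sqrt{rm_1\log p}.
$$

**Step 1. (Splitting and Weighting)** Use fair coins to divide each cohort into halves $I_g,I_g'$ and each panel into halves $J_h,J_h'$. Within one block we drop the subscripts and call $I\times J$ the *working quarter*. On each block of the path, set
$$
\hat\Theta_{ij}=\frac{M(i,J')\,M(I',j)}{M(I',J')},\qquad \tilde Y_{ij}=\frac{M_{ij}Y_{ij}}{\hat\Theta_{ij}}.
$$

**Step 2. (Pilot Imputation)** Let $\bar W$ be the best rank-$r$ approximation of $\tilde Y_{I'J'}$, with entries clipped to $[-1,1]$. Let $\bar W_\lambda$ retain its singular values above $\lambda$. Define $\check A_{IJ}$ by clipping $\tilde Y_{IJ'}\bar W_\lambda^+\tilde Y_{I'J}$ to $[-1,1]$.

**Step 3. (Subspaces and Residuals)** Let $\hat U$ hold the leading $r$ left singular vectors of $\tilde Y_{I_aJ'_{h_1}}$. Let $\hat V$ hold the leading $r$ right singular vectors of $\tilde Y_{I'_{g_n}J_b}$. On the working quarters, form the array
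$$
R_{ij}=M_{ij}(Y_{ij}-\check A_{ij})/\hat\Theta_{ij}.
$$

**Step 4. (Phase Averaging)** Let $\omega_{ij}=2e^{\mathrm i\varphi_{ij}}$, where the angles are independent with density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Compute the real $r\times r$ matrix
$$
\hat C=\mathbb E_\omega\,\hat U^\top\Phi_T(\check A+\omega\circ R)\hat V .
$$

**Step 5. (Assembly)** Estimate $A_{I_aJ_b}$ by $\hat U\hat C\hat V^\top$. Use zero instead if this matrix is undefined or has norm above $2\bar m$. Exchange the roles of the halves to obtain the other three quarters of $\hat A_{ab}$.

Steps 1 and 2 adapt Macomss. Step 4 deletes every monomial that uses a residual twice, which removes the bias due to the unknown noise distribution.

Several ingredients of Step 4 have precedents. Gaining a logarithm by unbiased estimation of an approximating function goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Stefanski (1989) cancels Gaussian bias with imaginary noise, and Hopkins and Steurer (2017) exclude repeated entries through self-avoiding walks. Our phase law is a classical Riesz product. Complex averages that extract a multi-affine part appear in Ortega-Cerdà, Ounaïes and Seip (2009).

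## 4 Results

### 4.1 Theoretical Framework

Fix $\kappa>1$ and $\rho>1$. Constants $c,C,C_0$ depend only on these two numbers and, in the lower bound, on the maximum degree.

**Condition 1 (Observations).** The $Y_{ij}$ are independent, $\mathbb EY_{ij}=A_{ij}$, and $(\mathbb E|Y_{ij}|^q)^{1/q}\le\sqrt q$ for all $q\ge1$.

This is a sub-Gaussian condition with the scale set to one. It implies $|A_{ij}|\le1$.

**Condition 2 (Comparable, incoherent factors).** $A=USV^\top$, where $S$ is square of order at most $r$. All singular values of each cohort submatrix $U_g$ and each panel submatrix $V_h$ lie in $[1/\kappa,\kappa]$. The rows of $U$ and $V$ have squared norms at most $\rho r/m_1$ and $\rho r/m_2$, respectively.

The number $\kappa$ bounds the heterogeneity between sources. No lower bound is placed on the singular values of $S$.

**Condition 3 (Missingness).** The $M_{ij}$ are independent Bernoulli variables, independent of $Y$. Each available block of $\Theta$ has rank one. For a sufficiently large $C_0$,
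$$
\theta_0\ge C_0\,r^3m_1^{1/2}m_2^{-3/2}\log^4p. \tag{1}
$$

In particular, $m_2\ge\theta_0m_2\ge C_0r^3\log^4p$. Let $\mathcal P$ denote the set of distributions satisfying Conditions 1–3 for the given $\mathcal G,m_1,m_2,r,\theta_0$.

### 4.2 Minimax Rates

**Theorem 1 (Upper bound).** For every connected $\mathcal G$, every missing block and every distribution in $\mathcal P$,
$$
\mathbb E\|\hat A_{ab}-A_{ab}\|^2+\frac1r\,\mathbb E\|\hat A_{ab}-A_{ab}\|_F^2
\le\frac C{\theta_0}\Big(m_1+\frac{d^2\bar m}{\log^2m_2}\Big).
$$

**Theorem 2 (Lower bound).** Suppose that $r\ge2$, that (1) holds, and that $\mathcal G$ has maximum degree at most $D$. Put $\psi=\theta_0^{-1}(m_1+d^2\bar m/\log^2p)$. For every missing block,
$$
\inf_{\hat A}\sup_{\mathcal P}\mathbb E\|\hat A-A_{ab}\|^2\ge c\min\{\psi,\,m_1m_2\},
$$
$$
\inf_{\hat A}\sup_{\mathcal P}\mathbb E\|\hat A-A_{ab}\|_F^2\ge c\min\{r\psi,\,m_1m_2\}.
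$$
Both bounds hold even with Gaussian noise of known variance and $\Theta_{ij}=\theta_0$ on all available blocks.

The zero estimator has loss at most $m_1m_2$, so the two theorems give the exact rate.

**Corollary 1.** Assume the setting of Theorem 2 and $p\le m_2^{K}$. With constants that also depend on $K$,
$$
\inf_{\hat A}\sup_{\mathcal P}\frac{\mathbb E\|\hat A-A_{ab}\|_F^2}{m_1m_2}
\asymp\min\Big\{1,\ \frac r{\theta_0}\Big(\frac1{m_2}+\frac{d^2}{\bar m\log^2m_2}\Big)\Big\}.
$$
As $m_2\to\infty$, this risk tends to zero if and only if $d=o(\sqrt{\theta_0\bar m/r}\,\log m_2)$.

For comparison, we record a bound under the gap assumption. It is the counterpart in our model of the finding of Zheng and Tang (2024), and we do not claim that it is sharp.

**Proposition 1 (With a gap).** Assume Conditions 1–3, and suppose that $S$ has order $r$ and $\sigma_r(S)\ge C\sqrt{m_1\log p/\theta_0}$ for a sufficiently large $C$. Then some estimator satisfies
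$$
\frac{\mathbb E\|\hat A-A_{ab}\|_F^2}{m_1m_2}\le\frac{Cr}{\theta_0m_2}\Big(1+\frac{d^2r^3\log^2p}{\theta_0m_2}\Big).
$$

**Remark 1.** Since $\sigma_r(A)\asymp\sqrt{p_1p_2}\,\sigma_r(S)/\bar m$, this gap is the one assumed by Tan et al. To see its effect, take $m_1=m_2=m$ and constant $r,\theta_0$ in Corollary 1. At $d=3$, the risk without the gap is already of order $1/m$. At $d\asymp\sqrt m/\log m$, it is $O(1/m)$ with the gap and of order $1/\log^4m$ without it.

**Remark 2.** On a three-dimensional cubic grid, all effective resistances are bounded while distances are not. By Corollary 1, imputation across such a grid is as hard, up to constants, as along a single chain of the same length. The resistance law for additive matrices therefore fails for this class, already at rank two.

**Remark 3.** If $m_1/m_2$ is bounded, Theorem 1 remains true when $\mathbb E_\omega$ is replaced by the real part of an average over polynomially many draws. See Appendix A.4.

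## 5 Discussion

The lower bound explains where the distance term comes from. Every $O(\log p)$ steps, a small amount of a weak factor is mixed into a strong factor, alternately on the patient side and the feature side. These operations do not commute, and four of them slightly rescale the strong factor. The direction of the rescaling depends on their relative signs. The weak factor cannot carry that information from one operation to the next, so the rescalings accumulate unnoticed. They are the same on every path from $a$ to $b$.

Several questions remain open. Our lower bound needs bounded degree, and it uses the heterogeneity allowed by $\kappa>1$. It does not cover sources whose factor Gram matrices coincide. The two logarithms match only for networks of polynomial size. Condition (1) is stronger than the sampling condition of Tan et al. by a factor of order $r^2\sqrt{m_1/m_2}\log^3p$. We have not bounded the simulation cost for very unbalanced blocks or evaluated the procedure on clinical data.

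## 6 Conclusion

For rank at least two and bounded-degree networks of polynomial size, Conditions 1–3 determine the minimax imputation rate, and the network affects it only through distance. The single-block rate persists up to distance of order $(m_1/m_2)^{1/4}\log m_2$. Beyond that, the root mean squared error grows linearly in the distance until it reaches constant order.

## A Proofs

Lemmas 1–4 are stated and proved in Appendix B. For an array $H$, let $|H|$ be the largest spectral norm of its blocks. Put
$$
\delta_0=\nu^2r^{3/2}\sqrt{m_1/m_2}\,\log p .
$$
Condition (1) gives $T\delta_0\le1$.

### A.1 Proof of Theorem 1

It suffices to bound the spectral risk on one quarter, because the error there has rank at most $2r$. Let $\mathcal F$ be generated by the split and the data outside the working quarters. Let $\mathcal E\in\mathcal F$ be the event of Lemma 4.

Since $\|A_{ab}\|\le\bar m$, the norm safeguard in Step 5 never increases the error and caps it at $3\bar m$. Thus $\mathcal E^c$ contributes at most a constant to the risk.

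*(Step 1: reduction to the core.)* Let $C^*=\hat U^\top A_{I_aJ_b}\hat V$. On $\mathcal E$,
$$
A_{I_aJ_b}=A_{I_aJ'_{h_1}}\big(V_{J'_{h_1}}^+\big)^\top V_{J_b}^\top .
$$
Weyl's inequality then gives
$$
\|(I-\hat U\hat U^\top)A_{I_aJ_b}\|\le4\kappa^2\,\|(\tilde Y-A)_{I_aJ'_{h_1}}\|.
$$
The same argument applies to $\hat V$. By Lemma 4(iii),
$$
\mathbb E\,\|\hat UC^*\hat V^\top-A_{I_aJ_b}\|^2\,\mathbf 1_{\mathcal E}\le C\nu^2m_1. \tag{2}
$$
It remains to prove $\mathbb E(\|\hat C-C^*\|^2\mid\mathcal F)\le Cd^2/T^2$ on $\mathcal E$. We condition on $\mathcal F$ from now on. All arrays are restricted to the working quarters.

*(Step 2: a deterministic bound.)* For a complex array $H$, let $H_0$ be its $(a,h_1)$ block. For $1\le l\le n$, let $H_l$ consist of the two blocks of cohort $g_l$, side by side. Let $\Pi_l$ be the orthogonal projection onto the column space of $U_{I_{g_l}}$. Define
$$
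\delta(H)=\max\Big\{\|\hat U^\top H_0\|,\ \max_{l\ge1}\|\Pi_lH_l\|,\ \max_{l\ge1}\|H_l^\top(I-\Pi_l)H_l\|^{1/2}\Big\}.
$$
Apply Lemma 1, and then Lemma 2 with $\hat U^\top P$ in place of $P$ and $\Pi=\operatorname{diag}(\Pi_l)$. Each panel occurs in at most two of the $H_l$, so the number $\delta$ in Lemma 2 is at most $4\delta(H)$. Hence
$$
\|\hat U^\top\Phi_T(A+H)\hat V-C^*\|\le Cd\,T^{-1}e^{8T\delta(H)}. \tag{3}
$$

We will also use an elementary fact. If $\mathbb P(\xi>\sqrt t)\le e^{-tm_2}$ for all $t\ge1$, then integrating the tail gives
$$
\mathbb Ee^{s\xi}\le2e^s\qquad(0\le s\le m_2/2). \tag{4}
$$

*(Step 3: bias.)* The entries of $R$ are independent, with variances at most $25\nu^2$ and means
$$
\mu_{ij}=(\Theta_{ij}/\hat\Theta_{ij})(A_{ij}-\check A_{ij}).
$$
By Lemma 3, $\mathbb E\hat C=\mathbb E_\omega\hat U^\top\Phi_T(A+B)\hat V$, where
$$
B=(\check A+\mu-A)+(\omega-1)\circ\mu .
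$$
By Lemma 4(ii) and (iv), the first summand has entries at most $C\nu^2r^{3/2}\log p/m_2$ in absolute value. Therefore
$$
|\check A+\mu-A|\le C\delta_0. \tag{5}
$$

The second summand has independent centered entries bounded by $C\delta_0/\sqrt{m_1}$. The norm bound for sub-Gaussian matrices (Vershynin, 2018, Theorem 4.4.5) and a union bound over the $d\le p$ blocks give
$$
\mathbb P(|B|>C\delta_0\sqrt t)\le e^{-tm_2}\qquad(t\ge1). \tag{6}
$$
Since $\delta(B)\le2|B|$ and $T\delta_0\le1$, equations (3), (4) and (6) yield $\|\mathbb E\hat C-C^*\|\le Cd/T$.

*(Step 4: a Gaussian perturbation.)* Let $\Gamma$ be an array of independent standard complex Gaussians, independent of $\omega$. Given $B$ and $t\ge1$, with probability at least $1-e^{-tm_2}$ we have, for all $l$,
$$
\|\Gamma_l\|\le C\sqrt{tm_1},\qquad
\|L\Gamma_l\|\le C\|L\|\sqrt{tm_2},\qquad
\|\Gamma_l^\top(I-\Pi_l)\Gamma_l\|\le Ct\bar m. \tag{7}
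$$
Here $L=\hat U^\top$ for $l=0$, and $L\in\{\Pi_l,\ B_l^\top(I-\Pi_l)\}$ for $l\ge1$. The third bound concerns $l\ge1$ only. All constants are absolute.

The first two bounds are standard, because each $L$ has rank at most $2m_2$. For the third, fix complex unit vectors $u,v$. After a real rotation, $u^\top\Gamma_l^\top(I-\Pi_l)\Gamma_lv$ is a sum of at most $m_1$ independent sub-exponential variables. They are centered, because a standard complex Gaussian $z$ has $\mathbb Ez^2=0$. Bernstein's inequality over nets of size $e^{Cm_2}$ gives the bound $C(\sqrt{tm_1m_2}+tm_2)\le Ct\bar m$.

Let $\delta^*$ be the supremum of $\delta(B+10\nu\Gamma+H')$ over arrays $H'$ of Euclidean norm at most $\nu\sqrt{m_2}$. Write $H=B+10\nu\Gamma+H'$. Expanding the product and using (7),
$$
\|H_l^\top(I-\Pi_l)H_l\|\le C\big(|B|^2+|B|\,\nu\sqrt{tm_2}+\nu^2t\bar m\big).
$$
The other terms in $\delta(H)$ are at most $C(|B|+\nu\sqrt{tm_2})$. So on the event (7),
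$$
\delta^*\le C_2\big(|B|+\nu\sqrt{t\bar m}\big)
$$
for an absolute constant $C_2\geq1$. Take $c_0=1/(48C_2)$. Applying (4) first to $\Gamma$ and then to $B$ gives
$$
\mathbb Ee^{16T\delta^*}\le Cm_2^{16C_2c_0}=Cm_2^{1/3}. \tag{8}
$$

*(Step 5: variance.)* Let $F(z)$ be any entry of $\hat U^\top\Phi_T(\check A+z)\hat V$. Apply Cauchy's estimate on the ball of radius $\nu\sqrt{m_2}$, using (3). This gives
$$
\|\nabla F(\omega\circ\mu+10\nu\Gamma)\|_2\le\frac{Cd\,e^{8T\delta^*}}{T\nu\sqrt{m_2}}.
$$
Now use Lemma 3 with $s=5\nu$, apply (8), and sum over the $r^2$ entries:
$$
\mathbb E\|\hat C-\mathbb E\hat C\|_F^2\le Cr^2m_2^{-2/3}\,d^2/T^2\le Cd^2/T^2 .
$$
The last inequality uses $r^3\le m_2$. Together with Step 3 and (2), this proves the theorem. $\square$

### A.2 Proof of Theorem 2

Use $N(0,1/4)$ noise and $\Theta_{ij}=\theta_0$ on available blocks. Condition 1 then holds whenever $|A_{ij}|\le1/2$. Let $c_2$ be a small absolute constant, and let $c_1$ be small in terms of $\kappa,\rho$. Put $k=\lfloor r/2\rfloor$ and $\gamma=c_2/\sqrt k$.

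In every cohort we use the matrix $\alpha\in\mathbb R^{m_1\times k}$ with $\alpha_{il}=\sqrt k\,\mathbf 1\{i\equiv l \bmod k\}$. In every panel we use a fixed $\beta\in\{\pm1\}^{m_2\times k}$. By (1) and Hoeffding's inequality, we can choose $\beta$ so that both $\alpha^\top\alpha/m_1$ and $\beta^\top\beta/m_2$ are within $c_1$ of the identity in spectral norm.

*(Step 1: the local term.)* Let $\epsilon_0=\nu\sqrt{k/(Dm_2)}$ and
$$
A_{ij}=\gamma\sum_{l\le k}(\alpha_{il}+\epsilon_0\iota_{il})\beta_{jl},
$$
where $\iota_{il}=\pm1$ in cohort $a$ and $\iota_{il}=0$ elsewhere. By (1), $\epsilon_0\sqrt k\le c_1$, so Conditions 1 and 2 hold.

Changing one sign gives Kullback–Leibler divergence at most $8\theta_0Dm_2\gamma^2\epsilon_0^2=8c_2^2$. The squared Frobenius distance between two targets is at least $2m_2\gamma^2\epsilon_0^2$ times their Hamming distance. Assouad's lemma gives Frobenius risk at least $crm_1/\theta_0$.

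Now put $w=\lceil2\log p\rceil+1$ and $N=\lfloor d/(8w)\rfloor$. If $N$ is below a constant $N_0$, chosen in Step 5, then $d\le C\log p$ and the Frobenius claim follows. Assume that $N\ge N_0$.

*(Step 2: the drift.)* The *level* of a group is its distance from $a$. Cohorts have even levels and panels have odd levels. *Layer $t$* consists of the edges between levels $t-1$ and $t$. Mark the layers $t_q=2w(q-1)+1$ for $1\le q\le4N$. All the $t_q$ are odd and at most $d$. Set
$$
\epsilon=\min\big\{1/N,\ \nu\sqrt{k/(D\bar m)}\big\},\qquad x=c_1\sqrt\epsilon .
$$
For $\sigma\in\{\pm1\}^{4N}$, define
$$
K_q=\begin{pmatrix}1&\sigma_qx\\0&1\end{pmatrix}\ (q\text{ odd}),\qquad
K_q=\begin{pmatrix}1&0\\\sigma_qx&1\end{pmatrix}\ (q\text{ even}).
$$
Let $\Lambda_t=K_1K_2\cdots$ be the product over all $q$ with $t_q\le t$.

Let $\sigma^\pm$ repeat the pattern $(1,\pm1,-1,\mp1)$. The product over one period is
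$$
\begin{pmatrix}1\pm x^2+x^4&\mp x^3\\x^3&1\mp x^2\end{pmatrix}.
$$
Since $Nx^2\le c_1^2$, the product over $j\le N$ periods is
$$
\operatorname{diag}\big((1\pm x^2)^j,\ (1\mp x^2)^j\big)+O(jx^3).
$$
Thus, under either pattern, each $\Lambda_t$ and its inverse have diagonal entries $1+O(c_1)$ and off-diagonal entries $O(x)$. The two values $f_\pm$ of $(\Lambda_d)_{11}$ satisfy
$$
f_+-f_-\ge Nx^2=c_1^2N\epsilon. \tag{9}
$$

*(Step 3: the prior.)* Draw independent uniform signs $u_{il}$, $v_{jl}$ and $\iota_l$, for all rows $i$, columns $j$ and $l\le k$. Let $\Lambda^{(l)}$ be built from $\sigma^{\iota_l}$. For a row at level $s$ and a column at level $t$, put
$$
A_{ij}=\gamma\sum_{l\le k}(\alpha_{il},\sqrt\epsilon\,u_{il})\,(\Lambda_s^{(l)})^{-1}\Lambda_t^{(l)}\,(\beta_{jl},\sqrt\epsilon\,v_{jl})^\top .
$$
Then $|A_{ij}|\le C\gamma(\sqrt k+k\epsilon)\le1/2$, where this $C$ is absolute.

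Let $\mathcal E_1$ be the event that all matrices $[\alpha,u_g]/\sqrt{m_1}$ and $[\beta,v_h]/\sqrt{m_2}$ have Gram matrices within $2c_1$ of the identity. By Hoeffding's inequality and (1), $\mathbb P(\mathcal E_1)\ge7/8$.

With $\Omega=\operatorname{diag}(1,\sqrt\epsilon)$, we have
$$
\Omega\Lambda_s^{-1}\Lambda_t\Omega=(\Omega\Lambda_s^{-1}\Omega^{-1})\,\Omega^2\,(\Omega^{-1}\Lambda_t\Omega).
$$
Both outer factors equal $I+O(c_1)$. Absorbing them into $U$ and $V$ verifies Condition 2 on $\mathcal E_1$, with $S=\gamma\bar m\,I_k\otimes\Omega^2$. Since $\Lambda_0=I$, on $\mathcal E_1$ we also have
$$
A_{ab}=A^\iota+\Delta,\qquad A^\iota=\gamma\,\alpha\operatorname{diag}(f_{\iota_l})\beta^\top,\qquad\|\Delta\|_F^2\le C\epsilon^2m_1m_2. \tag{10}
$$

*(Step 4: the direction of the drift is undetectable.)* Fix $l$ and reveal all variables of the other components. Subtract those components and $\gamma\alpha_{il}\beta_{jl}$ from the data. Call the result $\mathcal Y$, and drop the index $l$. A recorded entry has mean

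- $\gamma\epsilon\,u_iv_j$ on an unmarked layer;
- $\gamma\epsilon(u_iv_j+c_1\sigma_q\alpha_iv_j)$ on layer $t_q$ for odd $q$;
- $\gamma\epsilon(u_iv_j+c_1\sigma_qu_i\beta_j)$ on layer $t_q$ for even $q$.

After averaging over $u,v$, these formulas define a law $P_\sigma$ for every $\sigma\in\{\pm1\}^{4N}$. Let $\bar P$ be the average of these laws.

Negate $\sigma_q$ together with all $u_i,v_j$ at levels $t_q-1$ and $t_q$. This negates the means on layers $t_q\pm1$ and changes no other mean. Because the noise is symmetric, changing $\sigma_q$ is equivalent to a fixed bijection of the data. These bijections permute the laws $P_\sigma$ transitively and preserve $\bar P$. So $\mathrm{KL}(P_\sigma\|\bar P)$ is the same for every $\sigma$, and it equals the mutual information $I(\sigma;\mathcal Y)$ for uniform $\sigma$.

Negating all of $u,v,\sigma$ changes no mean, so $I(\sigma_q;\mathcal Y)=0$. The chain rule now gives
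$$
I(\sigma;\mathcal Y)\le\sum_qI(\sigma_q;\mathcal Y,\sigma_{-q})=\sum_qI(\sigma_q;\sigma_{-q}\mid\mathcal Y). \tag{11}
$$

We use the following case of Polyanskiy and Wu (2018, Theorem 2).

> Suppose that independent binary variables are seen through conditionally independent observations. Join each observation to the variables on which it depends, and retain it independently with probability equal to the KL contraction coefficient of its channel. Given all observations, the mutual information between one variable and a set of others is at most $\log2$ times the probability that they are connected in the retained graph.

An unmarked entry, including its mask, depends only on the sign $u_iv_j$. The contraction coefficient of a binary-input channel is at most the squared Hellinger distance between its two output laws (see Appendix A of the same paper). Here that distance is
$$
2\theta_0\big(1-e^{-2\gamma^2\epsilon^2}\big)\le\frac{4c_2^2}{D\bar m}.
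$$

A shortest retained path from $\sigma_q$ to the other marked signs contains a self-avoiding path of $2w-2$ unmarked entries. A row has at most $Dm_2$ available entries, and a column has at most $Dm_1$. So there are at most $p(D\bar m)^{2w-2}$ such paths. The connection probability is at most $p(4c_2^2)^{2w-2}\le p^{-3}$.

By (11), $\mathrm{KL}(P_\sigma\|\bar P)\le p^{-2}$ for every $\sigma$. Pinsker's inequality gives $\mathrm{TV}(P_{\sigma^+},P_{\sigma^-})\le1/2$. Every estimator of $\iota_l$ therefore errs with probability at least $1/4$.

*(Step 5: the risk.)* Given an estimator $\hat A$, let $\hat\iota$ minimize $\|\hat A-A^\iota\|_F$. Let $\mathrm{Ham}$ be the number of its errors. By (9),
$$
\|\hat A-A^\iota\|_F^2\ge c\,\gamma^2m_1m_2N^2\epsilon^2\,\mathrm{Ham}.
$$
Step 4 gives $\mathbb E(\mathrm{Ham}\cdot\mathbf 1_{\mathcal E_1})\ge k(1/4-1/8)$. By (10), the maximum risk over $\mathcal P$ is at least
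$$
\mathbb E\,\|\hat A-A_{ab}\|_F^2\mathbf 1_{\mathcal E_1}\ge(cN^2-C)\,\epsilon^2m_1m_2 .
$$
Choose $N_0$ so that $cN_0^2\ge2C$. The right side is then at least
$$
c\min\{m_1m_2,\ N^2k\bar m/\theta_0\}.
$$
Since $N\asymp d/\log p$, this and Step 1 prove the Frobenius bound.

For the spectral bound, use the subclass with $r=2$. The best rank-two approximation $\hat A_2$ of $\hat A$ satisfies $\|\hat A_2-A_{ab}\|_F\le4\|\hat A-A_{ab}\|$. The Frobenius bound for $r=2$ then gives the claim. $\square$

### A.3 Proof of Proposition 1

For every group on the path, construct $\hat U_g$ or $\hat V_h$ as in Step 3 of the algorithm, using an adjacent block. On $\mathcal E$, Lemma 4(i) and (iii) give
$$
\|(I-\hat U_g\hat U_g^\top)U_{I_g}\|\le\frac{C\nu\sqrt{m_1\log p}}{\sigma_r(S)}\le\frac1{4\kappa}.
$$
So the singular values of $\hat U_g^\top U_{I_g}$ lie in $[1/(4\kappa),\kappa]$, and the same holds for panels. Lemma 1 applies to the compressed blocks $\hat U_g^\top A_{I_gJ_h}\hat V_h$.

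Estimate these blocks by $\hat U_g^\top(\check A+R)\hat V_h$. Given $\mathcal F$, the entries of $R-\mu$ are independent with sub-Gaussian norm at most $C\nu^2$. By (5), with probability at least $1-p^{-2}$, every block has error at most
$$
C\delta_0+Cr\nu^2\sqrt{\log p}\le C\delta_0.
$$
Apply $\Phi_{1/\delta_0}$ to the estimated array. By Lemma 2 with $\Pi=I$, the result is within $Cd\delta_0$ of $C^*$.

Assemble the estimate as in Step 5. By (2), its Frobenius risk is at most $Cr(\nu^2m_1+d^2\delta_0^2)$, which is the stated bound. $\square$

### A.4 Proof of Remark 3

Argue as in Lemma 4(iii) and use (5). Outside an event of probability $Cp^{-2}$, we have $|\check A+R-A|\le C\nu\sqrt{m_1}$. On the same event, the rows and columns of each block of $R$ have norm at most $C\nu\sqrt{m_1}$, and $|R_{ij}|\le C\nu^2\sqrt{\log p}\le C/T$.

Given such data, apply (12) below to the real and imaginary parts of $(\omega-1)\circ R$. Since $T\nu\sqrt{m_1}\le C\log m_2$, equation (3) shows that one draw has second moment at most $p^C$. An average of $p^C$ draws thus adds at most a constant to the spectral risk. Here $C$ also depends on the bound on $m_1/m_2$. $\square$

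## B Technical Lemmas

**Lemma 1 (Folding).** Let a real array have blocks $X_{gh}=U_gSV_h^\top$. Suppose that all $U_g,V_h$ have full column rank and singular values in $[1/\kappa',\kappa']$. Then there are real matrices $P,Q$ of norm at most $\kappa'^2\sqrt n$ such that
$$
X_{(21)}=PX_{(11)},\qquad X_{(12)}=X_{(11)}Q,\qquad U_aSV_b^\top=PX_{(11)}Q.
$$

**Proof.** Take the block row $P$ with blocks $P_l=U_aU_{g_l}^+$, and the block column $Q$ with blocks $Q_l=(V_{h_l}^+)^\top V_b^\top$. Then $P_lX_{g_lh}=U_aSV_h^\top$ and $X_{gh_l}Q_l=U_gSV_b^\top$. The opposite signs in $X_{(11)}$ cancel every block of $PX_{(11)}$ except the first, and every block of $X_{(11)}Q$ except the last. Finally, $X_{(21)}Q=U_aSV_b^\top$. $\square$

**Lemma 2 (Stability under complex perturbations).** Let $W,P,Q$ be real, with $\|P\|,\|Q\|\le\ell$ and $\ell\ge1$. Let $\Pi$ be a real orthogonal projection with $\Pi W=W$. For complex perturbations, write
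$$
X_{(11)}=W+H_{11},\qquad X_{(21)}=PW+H_{21},\qquad X_{(12)}=WQ+H_{12}.
$$
Put $H=[H_{11},H_{12}]$ and $\delta=\|H_{21}\|+\|\Pi H\|+\|H^\top(I-\Pi)H\|^{1/2}$. Then, for every $T>0$ and an absolute constant $C$,
$$
\|\Phi_T(X)-PWQ\|\le C\ell^2T^{-1}e^{2T\delta}.
$$

**Proof.** First let $\Pi=I$. Write $Z=X_{(11)}$ and $K=q_T(Z^\top Z)Z^\top$. The matrix
$$
\mathcal Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}
$$
is within $\delta$ of a real symmetric matrix. The Lie product formula gives $\|e^{\mathrm it\mathcal Z}\|\le e^{|t|\delta}$ for real $t$.

Evaluate the following identities at $s=\mathcal Z$:
$$
s\,q_T(s^2)=\int_0^T\Big(1-\frac tT\Big)\sin(ts)\,dt,
$$
$$
1-s^2q_T(s^2)=\frac1T\int_0^T\cos(ts)\,dt,\qquad s-s^3q_T(s^2)=\frac{\sin Ts}T .
$$
Reading off blocks gives
$$
\|K\|\le Te^{T\delta},\qquad\|I-KZ\|,\ \|I-ZK\|\le e^{T\delta},\qquad\|Z-ZKZ\|\le T^{-1}e^{T\delta}.
$$
The matrices $\xi=X_{(21)}-PZ$ and $\zeta=X_{(12)}-ZQ$ have norm at most $2\ell\delta$. Moreover,
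$$
\Phi_T(X)=PZKZQ+\xi KZQ+PZK\zeta+\xi K\zeta .
$$
The error is thus at most $C\ell^2T^{-1}e^{T\delta}(1+T\delta)^2$, which proves this case.

For general $\Pi$, the Takagi factorization of a complex symmetric matrix gives
$$
H^\top(I-\Pi)H=N^\top N,\qquad\|N\|^2=\|H^\top(I-\Pi)H\|.
$$
The function $\Phi_T$ depends on $X_{1\bullet}=[X_{(11)},X_{(12)}]$ only through $X_{1\bullet}^\top X_{1\bullet}$. This product is unchanged when $X_{1\bullet}$ is replaced by the stacked matrix $[\Pi X_{1\bullet};N]$. Apply the first case with $[W;0]$ and $[P,0]$ in place of $W$ and $P$. $\square$

**Lemma 3 (Random phases).** Let $F$ be an entire function of finitely many variables, and put $\bar F(z)=\mathbb E_\omega F(\omega\circ z)$. Let $R$ have independent real coordinates with mean vector $\mu$ and variances at most $s^2$. Then
$$
\mathbb E\bar F(R)=\bar F(\mu),\qquad
\mathbb E|\bar F(R)-\bar F(\mu)|^2\le4s^2\,\mathbb E\|\nabla F(\omega\circ\mu+2s\Gamma)\|_2^2,
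$$
where $\Gamma$ is a standard complex Gaussian vector independent of $\omega$.

**Proof.** Each phase satisfies $\mathbb E\omega_e=1$ and $\mathbb E\omega_e^j=0$ for $j\ge2$. So $\bar F$ is the multi-affine part of the Taylor series of $F$, and the first claim follows from independence.

Write $\bar F(\mu+y)=\sum_{\mathcal S}c_{\mathcal S}\prod_{e\in\mathcal S}y_e$. By orthogonality,
$$
\mathbb E|\bar F(R)-\bar F(\mu)|^2\le\sum_{\mathcal S\ne\emptyset}|c_{\mathcal S}|^2s^{2|\mathcal S|}
=\mathbb E|\bar F(\mu+s\Gamma)-\bar F(\mu)|^2 .
$$
Given $\omega$, the vector $\omega\circ\Gamma$ has the law of $2\Gamma$. By Jensen's inequality, the right side is at most
$$
\mathbb E|F(\omega\circ\mu+2s\Gamma)-F(\omega\circ\mu)|^2 .
$$
Finally, every entire $f(z)=\sum_\tau b_\tau z^\tau$ satisfies
$$
\mathbb E|f(\Gamma)-f(0)|^2=\sum_{\tau\ne0}\tau!\,|b_\tau|^2\le\sum_\tau|\tau|\,\tau!\,|b_\tau|^2=\mathbb E\|\nabla f(\Gamma)\|_2^2 .
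$$
Apply this to $f(z)=F(\omega\circ\mu+2sz)$. $\square$

**Lemma 4 (Pilot estimates).** Under Conditions 1–3, there is an event $\mathcal E\in\mathcal F$ with $\mathbb P(\mathcal E^c)\le p^{-2}$ on which the following hold along the path.

(i) Each half contains at least a quarter of its group. Each half of $U_g$ and $V_h$ has smallest singular value at least $1/(2\kappa)$.

(ii) $|\Theta_{ij}/\hat\Theta_{ij}-1|\le C\nu\sqrt{\log p/m_2}\le1$.

(iii) On each non-working quarter, $\|\tilde Y-A\|\le C\nu\sqrt{m_1\log p}$. In addition, $\mathbb E\|\tilde Y-A\|^2\mathbf 1_{\mathcal E}\le C\nu^2m_1$ there.

(iv) On each working quarter, $|\check A_{ij}-A_{ij}|\le C\nu r^{3/2}\sqrt{\log p/m_2}$.

**Proof.** We intersect at most $Cp^3$ events, each failing with probability at most $Cp^{-8}$. Claim (i) follows from the scalar and matrix Chernoff inequalities. The latter bounds the failure probability by $r\exp\{-m_2/(16\kappa^2\rho r)\}$. Condition on a split satisfying (i).

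Since the block of $\Theta$ has rank one, $\Theta_{ij}/\hat\Theta_{ij}=x_iy_j$, where
$$
x_i=\frac{\Theta(i,J')}{M(i,J')},\qquad y_j=\frac{\Theta(I',j)}{M(I',j)}\cdot\frac{M(I',J')}{\Theta(I',J')}.
$$
Each count has mean at least $\theta_0m_2/4$. Its relative error therefore has mean square at most $4\nu^2/m_2$. By Chernoff's inequality, this error is at most $C\nu\sqrt{\log p/m_2}$ with the required probability. This proves (ii). It also gives $x_i,y_j\le2$ and $\mathbb E(x_iy_j-1)^2\mathbf 1_{\mathcal E}\le C\nu^2/m_2$.

Next put $Z_{ij}=M_{ij}Y_{ij}/\Theta_{ij}-A_{ij}$, so that
$$
\tilde Y_{ij}-A_{ij}=x_iZ_{ij}y_j+(x_iy_j-1)A_{ij}.
$$
We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ have at most $p$ rows and columns in total and independent centered entries bounded by $b_0$. If all its row and column sums of variances are at most $\sigma^2$, then
$$
\mathbb P(\|X\|>C\sigma+t)\le p\,e^{-ct^2/b_0^2}. \tag{12}
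$$

Truncating $Y$ at $C\sqrt{\log p}$ changes no entry with probability at least $1-p^{-8}$, and changes each mean by at most $p^{-8}$. Apply (12) with $\sigma^2=C\nu^2m_1$ and $b_0=C\nu^2\sqrt{\log p}$. On each non-working quarter, this gives
$$
\|Z\|\le C\nu\sqrt{m_1}+C\nu^2\log p\le C\nu\sqrt{m_1}.
$$
Bounding the term $(x_iy_j-1)A_{ij}$ in Frobenius norm completes (iii). The constants so far in (ii) and (iii) are absolute.

For (iv), clipping does not increase Frobenius error. Hence, for large $C_1$,
$$
\|\bar W-A_{I'J'}\|\le2\sqrt{2r}\,\|(\tilde Y-A)_{I'J'}\|\le\lambda .
$$
Write the singular value decomposition as $\bar W_\lambda=U_0S_0V_0^\top$. By Weyl's inequality, its rank is at most $r$. Since $|\bar W_{ij}|\le1$, the entries of $U_0$ and $V_0$ are at most $\sqrt{m_1}/\lambda\le1/(\nu\sqrt{\log p})$ in absolute value.

Fix $i\in I$ and $j\in J$. Let $\alpha^\top=U_{i\cdot}U_{I'}^+$ and $\beta^\top=V_{j\cdot}V_{J'}^+$. Then $\|\alpha\|\le C\sqrt{r/m_1}$, $\|\beta\|\le C\sqrt{r/m_2}$, and
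$$
A_{iJ'}=\alpha^\top A_{I'J'},\qquad A_{I'j}=A_{I'J'}\beta,\qquad A_{ij}=\alpha^\top A_{I'J'}\beta .
$$

Condition on the quarter $I'\times J'$. It determines $\bar W$, $x_{I'}$ and $y_{J'}$. The entries of $Z_{iJ'}$ and $Z_{I'j}$ remain independent and centered, with
$$
\mathbb E|Z_e|^q\le C\nu^2q!\,(C\nu^2)^{q-2}\qquad(q\ge2).
$$
Bernstein's inequality and the entrywise bound on $U_0,V_0$ give
$$
\|Z_{iJ'}\operatorname{diag}(y_{J'})V_0\|+\|U_0^\top\operatorname{diag}(x_{I'})Z_{I'j}\|\le C\nu\sqrt{r\log p}.
$$
Put $\xi^\top=\tilde Y_{iJ'}-\alpha^\top\bar W$ and $\zeta=\tilde Y_{I'j}-\bar W\beta$. Combining the last display with (ii) and the bound on $\bar W-A_{I'J'}$ yields
$$
\|V_0^\top\xi\|\le C\lambda\sqrt{r/m_1},\qquad\|U_0^\top\zeta\|\le C\lambda\sqrt{r/m_2}.
$$

Before clipping, $\check A_{ij}$ equals
$$
\alpha^\top\bar W_\lambda\beta+\xi^\top V_0V_0^\top\beta+\alpha^\top U_0U_0^\top\zeta+\xi^\top V_0S_0^{-1}U_0^\top\zeta .
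$$
Since $\|\bar W_\lambda-A_{I'J'}\|\le2\lambda$ and $\|S_0^{-1}\|\le1/\lambda$, this is within $C\lambda r/\bar m$ of $A_{ij}$. That is (iv). $\square$
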